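# Counters and Stacks for Mean-Payoff Learning under Parity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Křetínský, Pérez and Raskin showed how to optimize the mean payoff of an unknown Markov decision process (MDP) under a parity constraint. Their strategies use infinite memory whenever the constraint must hold surely or the payoff must be exactly optimal. We determine what kind of infinite memory is needed in a good end component. (i) One counter suffices to win surely and be near-optimal with high probability. (ii) One stack suffices to win almost surely and be exactly optimal with high probability, whatever the number of unknown parameters. One counter does not. (iii) A stack no longer suffices if exact optimality is required almost surely, or together with sure winning. Two counters then do. All lower bounds hold in one automaton with three states.

## 1 Introduction

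**Learning with unbounded memory.** Křetínský, Pérez and Raskin [11] consider a controller that knows which transitions of an MDP are possible, but not their probabilities or rewards. It must satisfy a parity objective while learning to maximize its mean payoff. With finite memory it can win almost surely and be near-optimal with high probability. Their stronger guarantees come from strategies that keep ever longer statistics on every transition and follow ever longer schedules. Between these extremes lie the classical forms of unbounded storage: counters and stacks.

**Problem statement.** We ask: *what is the weakest storage that achieves each of these guarantees?* We compare finite memory, one counter, one stack, and two counters. A stack looks too weak for exact optimality. It seems that many unknown quantities must be tracked with unbounded precision, and reading one entry of a stack destroys everything above it.

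**Contributions.** Our results are summarized as follows.

**Theorem 1.** *Each entry below suffices in every automaton that is a single good end component (and is surely good, for the second row). For $\varepsilon<1/4$ and $\gamma<1/2$, no entry can be replaced by an earlier one in the list: finite memory, one counter, one stack, two counters.*

| Parity constraint | $\varepsilon$-optimal with probability $1-\gamma$ | Optimal with probability $1-\gamma$ | Optimal almost surely |
|---|---|---|---|
| almost sure | finite memory [11] | **one stack** (Props. 4, 5) | **two counters** (Props. 6, 7) |
| sure | **one counter** (Props. 8, 9) | **two counters** (Props. 10, 11) | impossible [11] |

The main results are the stack learner (Prop. 4) and the lower bounds in Props. 5, 7 and 11. The remaining statements follow by standard techniques.

**Example: the automaton $\mathcal B$.** There are three states $q_0,q_1,q_2$, and $q_i$ has priority $i$. The initial state $q_2$ has three actions.

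- Action $a$ leads to $q_0$ with probability $x$, and otherwise to $q_1$.
- Action $b$ does the same with probability $y$.
- Action $c$ stays in $q_2$ and has reward $1/2$.

The states $q_0$ and $q_1$ lead back to $q_2$. Transitions into or out of $q_0$ have reward 1, and those into or out of $q_1$ have reward 0. Only $x,y\in[1/4,3/4]$ are unknown. The three actions yield mean payoffs $x$, $y$ and $1/2$.

To compare $a$ with $b$, a learner can try both equally often and store the difference between their numbers of successes. If $x\ne y$, its sign is eventually right. For exact optimality, the trials must be separated by long stretches of the leading action. A fair random walk, run on top of the stored difference, can time these stretches because its return time has infinite mean.

To take $c$ into account, a second comparison is stacked on the first. Once the second drifts off, the first is buried forever, possibly with the wrong sign. We make this unlikely by scaling the drift of the second comparison by a multiple of $(x-y)^2$, a number the learner never knows. We also prove that no use of a stack can remove the error altogether.

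A player who knows $x$ and $y$ needs no memory for the first row of the table, and only one counter for the two feasible entries of the second. Props. 5, 7 and 11 therefore measure the cost of learning.

**Related works.** Almost-sure near-optimality with finite memory is established in [10]. Bandits with finite memory were studied by Cover and Hellman [7]. Cover [6] obtains exact optimality by letting the update rule depend on time. Recent model-free algorithms for the average reward store $O(|Q||A|)$ numbers [19]. We know of no earlier exactly optimal learner with a single stack, and of no lower bounds for such learners.

In known MDPs, sure constraints can already require infinite memory [1, 2]. Mayr and Munday [12] classify strategies in known countable MDPs by the counters they use. Their strategies may depend arbitrarily on the counter values, whereas ours only test for zero.

Our tools come from probabilistic pushdown systems. We use the equations of [8, 9], matrices studied by Winkler and Katoen [18], and the one-counter martingale of [4]. Nested critical recursions, on which our timers are based, appear in [5]. Coins with polynomial bias are a basic case of the simulations of Mossel and Peres [15].

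**Structure of the paper.** Sect. 2 fixes the model. Sects. 3 and 4 treat almost-sure and sure constraints. Every proof that is sketched there is given in full in the appendix.

## 2 Preliminaries

### 2.1 Automata and unknown MDPs

As in [11], an *automaton* $\mathcal A=(Q,A,T,p)$ has finite sets of states and actions, transitions $T\subseteq Q\times A\times Q$, and priorities $p:Q\to\mathbb N$. An *instance* consists of a rational transition function $\delta$ with support $T$ and rewards $r:T\to[0,1]\cap\mathbb Q$. All nonzero probabilities are at least a known $\pi_{\min}>0$. We write $\bar r(q,a)$ for the expected reward of $a$ in $q$.

A run is *winning* if the least priority it sees infinitely often is even. Its mean payoff $\mathrm{MP}$ is the lower limit of its average rewards. A strategy *wins surely* if all runs consistent with it are winning.

Throughout, $\mathcal A$ is a *good end component*: its graph is strongly connected and its least priority is even. States of that priority are called *good*. Without this assumption, exact optimality is in general unattainable [11, Sects. 4.2 and 5.2].

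To *explore* is to play available actions uniformly at random. In $|Q|$ steps of exploration, any given state-action pair is tried with probability at least $\zeta=(\pi_{\min}/|A|)^{|Q|}$.

**Yardstick.** A *policy* is a deterministic memoryless strategy with a single recurrent class. The set $\Pi$ of policies depends only on $\mathcal A$. Let $g_\pi$ be the expected mean payoff, or *gain*, of $\pi$. The best expected mean payoff of any strategy is $\mathrm{Val}=\max_{\pi\in\Pi}g_\pi$ [16]. A run is *optimal* if $\mathrm{MP}\ge\mathrm{Val}$.

By Cramer's rule, $g_\pi$ is a quotient of integer polynomials in the numbers $\delta(q'|q,a)$ and $\bar r(q,a)$. The denominator can be taken positive whenever $\delta$ has support $T$.

### 2.2 Learners

**Definition 2 (Learners).** A *stack learner* has a finite control and a stack over a finite alphabet, with an unremovable bottom symbol. At each step it draws an action based on the current state, its control state and its top symbol. After observing the transition, it draws a new control state and a word of length at most two that replaces the top symbol. This update may use a coin whose bias is the reward just received. *One-counter* and *two-counter learners* instead have nonnegative counters, which they can increment, decrement and test for zero.

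Some device like the reward coin is needed, since a deterministic update with finitely many outcomes cannot distinguish all rational rewards. Our lower bounds use known rewards. By buffering in the control, a learner can perform any bounded number of storage operations per step.

At each step, our learners either explore or follow a policy. A step is *wasted* unless it follows an optimal policy that was also followed in the preceding step.

**Lemma 3.** *Almost every run whose wasted steps have frequency zero is optimal.*

*Proof.* Let $b_\pi$ be a bias function of $\pi$ [16]. At a step from $q$ to $q'$ that follows $\pi$, the reward plus $b_\pi(q')-b_\pi(q)-g_\pi$ is a bounded martingale difference. Over $t$ steps these differences almost surely sum to $o(t)$. Between wasted steps, the bias terms telescope and $g_\pi=\mathrm{Val}$. ∎

## 3 Memory for Learning under an Almost-Sure Parity Constraint

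### 3.1 The case of one stack

**Tests.** Let $f$ be a polynomial in the variables $\delta(q'|q,a)$ and $\bar r(q,a)$, with rational coefficients whose absolute values sum to at most 1. Products of such polynomials are of the same kind. We also write $f$ for its value in the actual instance.

Each variable is the success probability of an experiment: explore until $q$, play $a$, and look at the successor or at the reward coin. The finite-memory routine $\mathrm{Test}(f)$ selects each monomial with probability equal to the absolute value of its coefficient, and runs one experiment per factor. If all succeed, it returns the sign of the coefficient. In every other case it returns a fair sign. Whatever the past, the result lies in $\{-1,1\}$ and has mean $f$.

Order $\Pi$ arbitrarily. By clearing denominators and scaling, choose such a polynomial $f_{\pi,\pi'}$ with the sign of $g_{\pi'}-g_\pi$.

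**Learning strategy.** The learner has parameters $\kappa\in(0,1]\cap\mathbb Q$ and $j_1,\dots,j_{|\Pi|}\in\mathbb N$. Below, $C$ is a set of candidate policies, and $w$ and $f$ are polynomials.

```
Main:         repeat Round(Π, 1) forever

Round(C, w):  Wait(first policy of C, j_|C|)
              explore until a good state is visited
              for each pair π < π' in C: Duel(C, π, π', w·f_{π,π'})

Duel(C, π, π', f):
              n := Test(f)
              while n ≠ 0:
                  if n > 0: Round(C \ {π},  κf²)
                  else:     Round(C \ {π'}, κf²)
                  n := n + Test(f)

Wait(π, 0):   follow π for one step
Wait(π, j+1): n := 1
              while n ≠ 0: { Wait(π, j); n := n + fair sign }
```

The recursion depth is bounded, so the arguments of all active calls fit in a finite control. The local variables $n$ are kept on the stack in unary, separated by markers, with their signs in the control. Only the innermost one is ever accessed. Every loop iteration plays at least one step, so this is a stack learner.

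**Proposition 4.** *For all $\gamma,\nu\in(0,1)$ one can compute parameters such that, in every instance, the learner wins almost surely. Moreover, with probability at least $1-\gamma$, it is optimal and wastes only $O(t^\nu)$ of its first $t$ steps. If $|\Pi|\le2$, this probability is 1.*

*Proof sketch.* A duel with drift $f\neq 0$ runs forever with probability at least $|f|$. It makes at most $1/|f|$ rounds with the wrong sign in expectation, and each of them runs forever with probability $O(\kappa f^2)$. So a permanent elimination is wrong with probability $O(\kappa)$, however small $f$ is. Eliminations stop when all remaining candidates are tied, and the waits then fill almost all the time. See Appendix A. ∎

The learner does not use $\pi_{\min}$. The bound $O(t^\nu)$ cannot be improved to $t^{o(1)}$ (Remark 21).

**Optimality.** One counter is not enough, even without a parity constraint.

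**Proposition 5.** *For every one-counter learner and every $\eta>0$, there is an instance of $\mathcal B$ in which it is optimal with probability at most $1/2+\eta$.*

*Proof sketch.* An optimal run either abandons the worse actions or enters a null-recurrent class of configurations. No such class favours $a$ on one side of the line $x=y$ and $b$ on the other. The probabilities of these outcomes are continuous across the line. See Appendix C. ∎

### 3.2 The case of two counters

**Learning strategy.** Two counters can simulate a Turing machine [14]. In episode $i$, the learner explores for $|Q|$ steps and keeps the observed transitions and reward coins in its control. It then follows its current policy while the simulated machine, at one counter instruction per step, does the following.

1. It adds the observations to a log.
2. If the log contains all of $T$, it selects a policy of largest empirical gain for the next episode.
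3. It idles for at least $i$ steps.

**Proposition 6.** *In every instance, this learner is almost surely winning and optimal.*

*Proof.* Almost surely, every state-action pair is sampled infinitely often. So the run is winning, and the estimates of $\delta$ and $\bar r$ converge. Gains are continuous and $\Pi$ is finite, so eventually only optimal policies are selected. From then on each episode wastes $O(1)$ steps, and Lemma 3 applies. ∎

**Optimality.** By Prop. 4, a stack can almost surely learn the better of two policies. It cannot almost surely learn the best of three.

**Proposition 7.** *No stack learner is almost surely optimal in all instances of $\mathcal B$.*

*Proof sketch.* Take an innermost part of the learner that can run forever in an open set of directions from the triple tie $(x,y)=(1/2,1/2)$. Whether it does so is decided by the sign of an analytic function. These directions therefore form a symmetric set or make up half of all directions, so they do not all have the same best action. But this part of the learner cannot favour different actions in two such generic directions. See Appendix D. ∎

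## 4 Memory for Learning under a Sure Parity Constraint

In this section $\mathcal A$ is also *surely good*: a memoryless strategy $\sigma_{\rm par}$ wins surely from every state. In $\mathcal B$, this strategy plays $c$.

### 4.1 The case of one counter

**Learning strategy.** By [11, Sect. 5.1], some finite-memory strategy achieves $\mathrm{MP}\ge\mathrm{Val}-\varepsilon$ with probability at least $1-\gamma/2$ in every instance. For some $W$, that strategy explores for $|Q|$ consecutive steps within any $W$ steps.

We follow it and keep a credit, initially $i_0$. After each window of $W$ steps we subtract 1, and we add $U=\lceil2/\zeta\rceil$ if the window contained a good state. If the credit reaches zero, we switch to $\sigma_{\rm par}$ forever.

**Proposition 8.** *For large enough $i_0$, this one-counter learner wins surely and, in every instance, achieves $\mathrm{MP}\ge\mathrm{Val}-\varepsilon$ with probability at least $1-\gamma$.*

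*Proof.* A run that never switches visits good states infinitely often, so all runs are winning. The credit increments lie in $\{-1,U-1\}$ and have conditional mean at least 1. By the Azuma–Hoeffding inequality, a switch has probability at most $\sum_{i\ge i_0}e^{-2i/U^2}$. This is below $\gamma/2$ for large $i_0$. ∎

**Optimality.** The next fact is in essence known [1, 11]. It also explains the last entry of the table.

**Proposition 9.** *In $\mathcal B$, a surely winning strategy has $\mathrm{MP}=1/2$ with positive probability. If it has finite memory, this holds almost surely.*

*Proof.* Every consistent history has a consistent extension after which $a$ and $b$ are never played. Otherwise, we could repeatedly continue to the next $a$ or $b$ and let it lead to $q_1$, producing a losing run. With finite memory, the configurations from which $a$ and $b$ are never played are thus reachable from everywhere in a finite Markov chain. So they are reached almost surely. ∎

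### 4.2 The case of two counters

**Learning strategy.** Take the learner of Sect. 3.2. Let it switch to $\sigma_{\rm par}$ if, for some $i\ge i_0$, fewer than $\zeta i/2$ of the first $i$ exploration phases visited a good state.

**Proposition 10.** *For large enough $i_0$, this two-counter learner wins surely and, in every instance, is optimal with probability at least $1-\gamma$.*

*Proof.* Episodes are surely finite, so a run that never switches is winning. A switch has probability at most $\sum_{i\ge i_0}e^{-\zeta^2i/8}$ by Azuma's inequality. Now apply Prop. 6. ∎

**Optimality.** The credit of Prop. 8 and the stack of Prop. 4 cannot be merged into one stack.

**Proposition 11.** *For every surely winning stack learner and every $\eta>0$, there is an instance of $\mathcal B$ in which it is optimal with probability at most $1/2+\eta$.*

*Proof sketch.* To keep exploring with frequency zero, the learner needs finite stretches of $a$ with infinite mean length. If it has them for an interval of values of $x$, a determinant vanishes along a real algebraic curve. That curve must extend to $x=0$, where sure winning forces the determinant to equal 1. See Appendix E. ∎

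## 5 Conclusion

The infinite-memory guarantees of [11] fall into three distinct levels of storage. Our classification is for the worst case over automata, and it remains open to decide which storage a given automaton needs. We have also made no attempt to keep the control of the stack learner small.

## A Proof of Proposition 4

Fix an instance. A call *diverges* if it never returns. Tests, waits and exploration phases almost surely return. A call *errs* if it is, or contains, a duel with a diverging round that was called when $nf\le0$.

The results of tests have fixed conditional laws. So the probabilities $D$ of diverging and $E$ of erring depend only on the arguments of the call. Put $c_1=0$ and $c_k=k^2(1+c_{k-1})$.

**Lemma 12.** *A call $\mathrm{Round}(C,w)$ with $|C|=k$ satisfies $D\le c_kw$ and $E\le\kappa(c_1+\dots+c_{k-1})D$. If $w>0$ and $D=0$, all policies in $C$ have the same gain.*

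*Proof.* We use induction on $k$, the case $k=1$ being clear. Consider one duel of the round, and note that $|f|\le w$. If $f=0$, its rounds return by induction and its walk is recurrent, so the duel has $D=E=0$.

Let $f\ne0$. Sample the walk $n$ in advance, independently of the inner calls. It never returns to 0 with probability $|f|$, so the duel has $D\ge|f|$.

For each of the two possible first steps, the probability of taking that step and later returning is $(1-|f|)/2$. Conditionally on this, the return takes $1/|f|$ further steps on average. Hence the probability that the sampled walk returns but some round before that diverges is at most
$$\frac1{|f|}\,c_{k-1}\kappa f^2=\kappa c_{k-1}|f|.$$
This gives $D\le(1+c_{k-1})|f|$.

A walk with the wrong sign almost surely returns. So the duel itself causes an error with probability at most $\kappa c_{k-1}|f|\le\kappa c_{k-1}D$.

At most one call in a sequence of successive calls diverges. A bound $E\le\lambda D$ for each call therefore passes to the sequence. By induction, errors inside the rounds of the duel contribute at most $\kappa(c_1+\dots+c_{k-2})D$. Passing to the sequence of fewer than $k^2$ duels gives both inequalities. The last claim follows from $D\ge|f|$. ∎

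**The final loop.** Choose $\kappa$ with $\kappa\sum_{k<|\Pi|}c_k\le\gamma$. Then Main errs with probability at most $\gamma$, and with probability 0 if $|\Pi|\le2$.

Almost surely, the innermost diverging call is Main or a duel, and in the latter case $nf>0$ throughout. This call executes the same $\mathrm{Round}(C,w)$, with $w>0$, infinitely often. So the run is winning. All these rounds return, so almost surely they have $D=0$, and the policies of $C$ are tied.

If there is no error, each policy outside $C$ was removed in favour of a strictly better one. Then $C$ contains an optimal policy, so all its policies are optimal.

**Wasted steps.** Let $k=|C|$. There are countably many calls, each starting at a stopping time. It therefore suffices to bound the waste of a loop that repeats $\mathrm{Round}(C,w)$ for a fixed set $C$ of optimal policies.

Say that a routine has *exponent* $\beta\le1$ if, whatever the past, it lasts more than $t$ steps with probability $O(t^{-\beta})$. Tests and exploration phases have exponent 1. A fixed sequence of routines has the least of their exponents. A loop driven by a fair walk, with a body of exponent $\beta$, lasts more than $t$ steps with probability
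$$O\big(i^{-1/2}+i\,(i/t)^\beta\big)\qquad\text{for every }i\ge1.$$
Taking $i=\lceil t^{\beta/3}\rceil$ gives it exponent $\beta/6$.

Since $C$ is tied, all walks inside the round are fair. So the part of an iteration after its initial wait has an exponent $\beta>0$ computable from $j_1,\dots,j_{k-1}$. By the Borel–Cantelli lemma, this part eventually lasts at most $i^{2/\beta}$ steps in iteration $i$. The first $i$ iterations thus waste $O(i^{3/\beta})$ steps.

Let $W_j$ be the duration of $\mathrm{Wait}(\pi,j)$. The passage time of a fair walk from 1 to 0 has generating function $z/(1+\sqrt{1-z^2})\le1-\sqrt{1-z}$. By induction,
$$\mathbb E z^{W_j}\le1-(1-z)^{2^{-j}}.$$
Take $z=1-1/t$ with $t\ge2$. By Markov's inequality, $i$ waits fit into $t$ steps with probability at most $4\exp(-i\,t^{-2^{-j}})$. So almost surely only $O(t^{2^{1-j_k}})$ iterations begin by time $t$.

Choose $j_1,j_2,\dots$ in turn so that $3\cdot2^{1-j_k}/\beta\le\nu$. The waste is then $O(t^\nu)$, and Lemma 3 completes the proof. ∎

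## B On probabilistic pushdown systems

**The system of a learner.** Fix a stack learner on $\mathcal B$ and write $\theta=(x,y)$. *Label* each step with the action most recently chosen in $q_2$. If one action is strictly best, then by the strong law of large numbers almost every run is optimal exactly when that label has frequency 1.

Store the state of $\mathcal B$ and the label in the control. We obtain a system with *heads* $h=mX$, consisting of a control state and a top symbol, and labelled rules $h\to m'\alpha$ with $|\alpha|\le2$. Rule probabilities, written $P$, are polynomials in $\theta$ that are positive on $(0,1)^2$. Except in Appendix C, we keep only the heads of reachable configurations.

The system $\mathcal P^a$ is obtained by redirecting all rules not labelled $a$ to a new control state that empties the stack. It depends only on $x$. Define $\mathcal P^b$ symmetrically. The next three paragraphs and Lemma 13 apply to any of these systems.

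**Equations.** A run *from* $h$ starts with one stack symbol and *terminates* when the stack is empty. An *exit* is a pair $(h,l)$ such that some run from $h$ terminates in control state $l$. The vector $\mu>0$ of exit probabilities is the least nonnegative fixed point [8, 9] of
$$F(u)_{h,l}=\sum_{h\to l}P+\sum_{h\to mY}P\,u_{mY,l}+\sum_{h\to mYZ}P\sum_{l'}u_{mY,l'}\,u_{l'Z,l}.$$
Put $d(u)_h=1-\sum_lu_{h,l}$, and define a matrix $N(u)$ on heads by
$$(N(u)v)_h=\sum_{h\to mY}P\,v_{mY}+\sum_{h\to mYZ}P\Big(v_{mY}+\sum_lu_{mY,l}\,v_{lZ}\Big).$$
Summing the equations gives $d(F(u))=N(u)d(u)$.

Write $N=N(\mu)$, $J=F'(\mu)$ and $d=d(\mu)$. Then $d$ is the vector of non-termination probabilities, and $d=Nd$. For a vector $e$ on exits, put $|e|_h=\sum_l|e_{h,l}|$. Since $|\mu|\le1$,
$$|Je|\le N|e|.\tag{1}$$

**Killing.** Kill the run with probability $s\in(0,1)$ at each step. The exit probabilities $\mu(s)$ then satisfy $\mu(s)=(1-s)F(\mu(s))$ and increase to $\mu$ as $s\to0$. With $k=d(\mu(s))$, $N^s=(1-s)N(\mu(s))$ and $v=-\mu'(s)$, we get
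$$k=s\mathbf 1+N^sk,\qquad v=F(\mu(s))+(1-s)F'(\mu(s))\,v.$$
All vectors here are positive, so both matrices have spectral radius $\rho<1$. Hence $\rho(N)\le1$ and $\rho(J)\le1$. If $\rho(J)<1$, then $v$ stays bounded as $s\to0$, so terminating runs have finite mean length. These facts are known; see [9, 18].

**Components and blocks.** *Components* are the strongly connected components of the graph of $N$, and *blocks* are those of $J$. One is *below* another if it is distinct from it and reachable from it. Subscripts denote restriction. On a component, $d$ is either zero or positive, and we say that the component *terminates* or *diverges* accordingly. We use the Perron–Frobenius theorem freely.

A block $S$ is *linear* if no monomial in its equations has two factors from $S$. In that case $\mu_S=J_S\mu_S+b$ with $b\ge0$. A shortest run realizing an exit in $S$ shows that $b\ne0$. So linear blocks have $\rho(J_S)<1$.

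**Lemma 13** (cf. the perturbation bounds in [17])**.** *The vector $\mu$ is continuous in $\theta\in(0,1)^2$.*

*Proof.* Let $\theta_i\to\theta$, and suppose the exit probabilities at $\theta_i$ tend to $u$. At $\theta$ we have $u=F(u)\ge\mu$ and $\rho(F'(u))\le1$.

If $u\ne\mu$, take a lowest block $S$ on which $e=u-\mu$ is nonzero. As $F$ is quadratic, $e_S=F'(\frac{u+\mu}2)_S\,e_S$. So this matrix has spectral radius 1, and $e_S>0$. If $S$ is linear, the matrix equals $J_S$, a contradiction. Otherwise $F'(u)_S$ is at least as large in every entry and larger in some entry. Then $\rho(F'(u))>1$, again a contradiction. ∎

Let $\chi_a(\theta)$ be the probability that eventually all steps are labelled $a$. Let $H_a$ be the set of heads with $d_h>0$ in $\mathcal P^a$, which depends on $x$. Define $\chi_b$ and $H_b$ symmetrically.

Every infinite run has arbitrarily late moments after which the stack is never lower. So almost every run counted by $\chi_a$ meets $H_a$ infinitely often.

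**Lemma 14.** *There is an open interval $I\subseteq(1/2,3/4)$ such that, on $I^2$, the sets $H_a,H_b$ are constant and $\chi_a,\chi_b$ are continuous.*

*Proof.* Choose a point $x=y\in(1/2,3/4)$ maximizing $|H_a|+|H_b|$. By Lemma 13 and maximality, both sets are constant near it. There, their non-termination probabilities are at least some $\lambda>0$.

Start an *attempt* whenever the head is in $H_a$ and no attempt is in progress. The attempt *fails* at the next step not labelled $a$. Then
$$\chi_a=\sum_{i\ge1}\big(\Pr[\text{attempt }i\text{ starts}]-\Pr[\text{attempt }i\text{ fails}]\big).$$
The $i$-th term is at most $(1-\lambda)^{i-1}$, so the series converges uniformly. Each probability in it is a termination probability: count attempts in the control, and empty the stack when the event occurs. So Lemma 13 applies. The same argument works for $\chi_b$. ∎

## C Proof of Proposition 5

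While the counter is positive, the control follows a finite Markov chain. A bottom strongly connected component (BSCC) of this chain has a *drift* $\Delta$, its stationary mean counter increment. Call the BSCC *diffusive* if $\Delta=0$ and some cycle in it changes the counter.

**Lemma 15.** *Start in a BSCC at height $n\ge1$, and let $\tau$ be the time to reach zero.*

1. *If the BSCC is not diffusive, then $\mathbb E[\tau;\tau<\infty]=O(n)$.*
2. *If it is diffusive, then $\Pr[\tau>t]=O(n/\sqrt t)$. For all large enough $n$, also $\Pr[\tau>t]=\Omega(1/\sqrt t)$.*

*Proof.* Solving the Poisson equation gives $\psi$ such that $M_t=n_t+\psi(m_t)-\Delta t$ is a martingale with bounded increments [4]. The first item follows from optional stopping if $\Delta<0$, and from Azuma's inequality if $\Delta>0$. If no cycle changes the counter, only boundedly many configurations are reachable, and it follows as well.

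In the diffusive case the increments of $M$ have positive stationary variance $v$. A second Poisson equation makes $M_t^2-vt+\psi'(m_t)$ a martingale. By optional stopping, height $R>n$ is reached before zero with probability $O(n/R)$, and with probability $\Omega(1/R)$ if $n$ is large. Also, leaving $(0,R)$ takes expected time $O(nR)$.

Taking $R=\lceil\sqrt t\rceil$ gives the upper bound. If $R$ is a large multiple of $\sqrt t$, Kolmogorov's inequality shows that a run from height $R$ survives $t$ steps with probability at least $1/2$. This gives the lower bound. ∎

Fix a rational $x_0\in I$, and let $\theta_\pm=(x_0,x_0\pm\xi)$ for a small rational $\xi>0$. The best action is $a$ at $\theta_-$ and $b$ at $\theta_+$.

A *class* is a closed, strongly connected set of configurations that contains one of height zero. There are finitely many classes, and they do not depend on $\theta$. Let $v_C(\theta)$ be the probability of visiting a height-zero configuration of the class $C$. It is continuous by Lemma 13.

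Let $\mathcal C_-$ consist of the classes that are recurrent at $\theta_-$, contain a step not labelled $a$, and at $\theta_-$ almost surely give $a$ frequency 1. Define $\mathcal C_+$ likewise, with $\theta_+$ and $b$. In a recurrent class the *cycles* between visits to a fixed height-zero configuration are i.i.d., so frequency 1 is a zero-one event. Each configuration has a finite expected number of visits per cycle.

A run that visits zero finitely often almost surely ends in a BSCC and uses all its rules with positive frequency. A run that visits zero infinitely often almost surely ends in a recurrent class. Hence
$$\Pr\nolimits_{\theta_-}[\text{optimal}]\le\chi_a(\theta_-)+\sum_{C\in\mathcal C_-}v_C(\theta_-),\tag{2}$$
and symmetrically at $\theta_+$. Call a BSCC *pure* if all its rules are labelled $a$.

**Claim 1.** *Each $C\in\mathcal C_-$ meets a pure diffusive BSCC at arbitrarily large heights.*

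Suppose not, and work at $\theta_-$. An excursion from zero spends a time with exponential tail outside the BSCCs. By Lemma 15(1), a cycle then spends finite expected time at height zero or in pure BSCCs.

Each cycle contains a step not labelled $a$ with positive probability. Such steps have frequency zero, so only $o(t)$ cycles occur by time $t$. The time spent at height zero or in pure BSCCs is therefore $o(t)$.

But from any configuration, within boundedly many steps and with probability bounded below, the run reaches zero, is in a pure BSCC, or takes a step not labelled $a$. These events together have positive frequency, a contradiction.

**Claim 2.** *The sets $\mathcal C_-$ and $\mathcal C_+$ are disjoint.*

Let $C\in\mathcal C_-$ be recurrent at $\theta_+$, and work at $\theta_+$. The BSCC of Claim 1 depends only on $x_0$, so it is still diffusive. By Lemma 15, a cycle has more than $t$ steps labelled $a$ with probability $\Omega(1/\sqrt t)$. Summing the upper bounds of that lemma over excursions shows that the cycle length $\Lambda$ satisfies $\mathbb E\min(\Lambda,t)=O(\sqrt t)$.

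So there is $\lambda>0$ such that, for all $i$, the first $i$ cycles contain $i^2$ steps labelled $a$ with probability at least $2\lambda$. Their total length exceeds $Ri^2$ with probability $O(R^{-1/2})$, which is at most $\lambda$ for large $R$. With probability at least $\lambda$, the label $a$ thus has upper frequency at least $1/R$. Hence $C\notin\mathcal C_+$.

**Conclusion.** In a class of $\mathcal C_-\cup\mathcal C_+$, at least two labels almost surely occur infinitely often. So the class contains no head of $H_a\cup H_b$. The events counted in (2) and in its counterpart are therefore almost surely disjoint at $(x_0,x_0)$. By continuity, the two right-hand sides sum to at most $1+o(1)$ as $\xi\to0$. ∎

## D Proof of Proposition 7

Let $K$ be a component. An *exit of $K$* is an exit with head in $K$. A set $S$ of exits of $K$ is *closed* if it contains every exit of $K$ whose equation mentions a member of $S$. An exit $(mY,l)$ *re-enters* $K$ if there is a rule $h\to mYZ$ with $h\in K$ and $lZ\in K$.

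**Lemma 16.** *Suppose that $\rho(N_K)=1$ and all components below $K$ terminate. Then every nonempty closed set $S$ contains a re-entering exit.*

*Proof.* Suppose not, and let $v_h=\sum_{l:(h,l)\in S}\mu_{h,l}$. Sum the equations of $S$ for each head. By closedness, every monomial in the equations of $K$ with a factor from $S$ appears in these sums.

If $(mY,l')\in S$ is the first factor of a monomial $\mu_{mY,l'}\mu_{l'Z,l}$, then $l'Z$ lies below $K$. So the second factor is not in $S$, and its sum over $l$ is 1. It follows that $v=N_Kv+b$, where $b\ge0$ collects the monomials without a factor from $S$. A shortest run realizing an exit in $S$ shows that $b\ne0$. Hence $\rho(N_K)<1$, a contradiction. ∎

Let $\theta_0=(1/2,1/2)$, and let $\mathcal T$ be the set of heads with $d_h=0$ at $\theta_0$. It is closed under the edges of $N$.

**Lemma 17.** *For each component $K\subseteq\mathcal T$ there is a function $R_K$, analytic near $\theta_0$, with the following property. Let $\theta$ be near $\theta_0$, and let all components below $K$ terminate at $\theta$. If $K$ terminates at $\theta$, then $R_K(\theta)=\rho(N_K)\le1$. Otherwise $R_K(\theta)>1$.*

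*Proof.* Restrict the system to $\mathcal T$. For every $\theta$, the map $F$ preserves the affine space $d(u)=0$. We first show that at $\theta_0$ there is no $e\ne0$ with $e=Je$ and $\sum_le_{h,l}=0$ for all $h$.

Given such an $e$, take a lowest component $L$ on which it is nonzero. By (1), $|e|\le N_L|e|$ on $L$. Since $\rho(N_L)\le1$, equality holds, $\rho(N_L)=1$, and $|e|>0$ on $L$. Equality excludes cancellation in $Je$. So the positive and negative parts satisfy $e^\pm=Je^\pm$ on $L$.

Their supports $S^\pm$ in $L$ are closed and disjoint, and each contains an exit of every head of $L$. By Lemma 16, some $(mY,l')\in S^+$ re-enters $L$ through a rule $h\to mYZ$. Choose $(l'Z,l)\in S^-$. Closedness gives $(h,l)\in S^+\cap S^-$, a contradiction.

The implicit function theorem now gives an analytic $u(\theta)>0$ with $u=F(u)$ and $d(u)=0$, equal to $\mu$ at $\theta_0$. Put $R_K(\theta)=\rho(N(u(\theta))_K)$. This is a simple eigenvalue, so it is analytic. Note that $u\ge\mu$ at every $\theta$.

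If $K$ terminates, then $u=\mu$ on and below $K$, as required. If $K$ diverges, then $d_K=N_Kd_K$ gives $\rho(N_K)=1$. The exits of $K$ with $u>\mu$ form a nonempty closed set, so one of them re-enters $K$. Thus $N(u)_K\ge N_K$ with a strict inequality in some entry, and $R_K(\theta)>1$. ∎

Call a component $L$ *critical* if $\rho(N_L)=1$. Let $k^i_h(s)$ be the probability that the run from $h$ is killed at a step labelled $i$. We write $\asymp$ for equality up to constant factors as $s\to0$, with $\theta$ fixed.

**Lemma 18.** *Suppose that all components below $K$ terminate at both $\theta$ and $\theta'$, and that the same ones among them are critical at both. Let $h\in K$. If $k^i_h>0$, then $k^j_h/k^i_h$ has the same order at $\theta$ and $\theta'$.*

*Proof.* Let $b^i_h$ be the probability that the first step from $h$ is labelled $i$. Then $k^i=sb^i+N^sk^i$. For a component $L$, put
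$$G_L=\frac1{1-\rho(N^s_L)},\qquad \iota^i_L=\sum_{h\in L}\Big(sb^i_h+\sum_{h'\notin L}N^s_{h,h'}k^i_{h'}\Big),\qquad\iota_L=\sum_i\iota^i_L.$$
By irreducibility, the entries of $(\mathrm{Id}-N^s_L)^{-1}$ are comparable to one another, and hence to its spectral radius $G_L$. Therefore
$$k^i_h\asymp G_L\,\iota^i_L\qquad(h\in L).\tag{3}$$

Let $L$ be below $K$. If $L$ is not critical, then $G_L\asymp1$. We claim that $G_L\asymp\iota_L^{-1/2}$ if $L$ is critical.

Put $e=\mu-\mu(s)\ge0$ and $k_L=G_L\iota_L$. On $L$ we have $|e|=k\asymp k_L$. Since $G_L\to\infty$, both $s$ and the entries of $e$ below $L$ are $O(\iota_L)=o(k_L)$. Multiplying $N_L-N^s_L\ge0$ by the left Perron vector of $N_L$ and the right Perron vector of $N_L^s$ gives
$$1/G_L\asymp\|N_L-N^s_L\|=O(k_L).$$

For the converse, use $e=sF(\mu(s))+F(\mu)-F(\mu(s))$. On and below $L$, every limit point $\bar e$ of $e/k_L$ satisfies $\bar e=J\bar e$. It vanishes below $L$ and is nonzero on $L$. Its support is closed, so by Lemma 16 it contains a re-entering exit. That exit contributes to an entry of $N_L-N^s_L$. Hence $1/G_L\asymp k_L=G_L\iota_L$, which proves the claim.

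By (3) and upward induction, each $k^i_{h'}$ below $K$ is zero or has the order of a power of $s$. This order is determined by the labelled rules and the set of critical components. Finally, (3) gives $k^j_h/k^i_h\asymp\iota^j_K/\iota^i_K$ on $K$. ∎

*Proof of Proposition 7.* For a component $L\subseteq\mathcal T$, let $\Phi_L$ be the nonzero homogeneous part of least degree in the Taylor series of $R_L-1$ at $\theta_0$. Put $\Phi_L=0$ if $R_L\equiv1$. For components outside $\mathcal T$, put $\Phi_L=1$.

Let $K$ be a lowest component such that $\Phi_K$ takes a positive value. It exists because runs from the initial head never terminate. Every $L$ below $K$ lies in $\mathcal T$ and has $\Phi_L\le0$.

Call a rational direction $v=(v_1,v_2)$ *generic* if $v_1,v_2,0$ are distinct and no nonzero $\Phi_L$ vanishes at $v$. Let $v$ be generic with $\Phi_K(v)>0$, and consider $\theta_0+\xi v$ for small $\xi>0$.

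- By Lemma 17 and upward induction, every $L$ below $K$ terminates. It is critical exactly when $\Phi_L=0$.
- The component $K$ diverges, by Lemma 17 if $K\subseteq\mathcal T$ and by Lemma 13 otherwise.

Let $i$ be the best action in direction $v$. There is a generic $v'$ with $\Phi_K(v')>0$ and a different best action $j$. If $\Phi_K$ has even degree, take $v'=-v$. If it has odd degree, take a generic direction in which $i$ ranks second of the three. Then $i$ also ranks second in the opposite direction, and $\Phi_K$ is positive in one of the two.

We obtain instances $\theta,\theta'$ that satisfy the hypothesis of Lemma 18, have best actions $i\ne j$, and make $K$ diverge. Suppose the learner is almost surely optimal in both, and let $h\in K$.

As $h$ is reachable, almost every non-terminating run from $h$ gives $i$ frequency 1 at $\theta$. By Abel summation and dominated convergence, $k^i_h\to d_h>0$ and $k^j_h\to0$ as $s\to0$. At $\theta'$ the roles are reversed. So $k^j_h/k^i_h$ tends to 0 at $\theta$ and to infinity at $\theta'$, contradicting Lemma 18. ∎

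## E Proof of Proposition 11

**Lemma 19.** *If a block $S$ has $\rho(J_S)=1$, then the component $K$ containing its heads terminates.*

*Proof.* Let $v$ be the Perron vector of $J_S$, extended by zero. By (1), $|v|\le|Jv|\le N_K|v|$ on $K$. The block is not linear, so one of its equations has a monomial $u_{mY,l'}u_{l'Z,l}$ with both factors in $S$. In particular $l'Z\in K$.

Through this rule, $v_{mY,l'}$ enters $|Jv|$ with weight $P(1-d_{l'Z})$, and it enters $N_K|v|$ with weight $P$. If $K$ diverged, the inequality would be strict in one coordinate. That would give $\rho(N_K)>1$. ∎

**Lemma 20.** *Consider a system whose rule probabilities are polynomials in $x\in[0,1]$, positive on $(0,1)$. Suppose that at $x=0$ it has no infinite run from any head. Then $\rho(J)<1$ for all but finitely many $x\in(0,1)$.*

*Proof.* We use the following facts [3]. Sets definable over the real field are semialgebraic, Zariski closure preserves their dimension, and compact semialgebraic sets can be triangulated. Moreover, a real algebraic curve has an even number of half-branches at each point [13, Lemma 3.3].

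Suppose the claim fails. Since $\mu$ is a semialgebraic function of $x$, some block $S$ has $\rho(J_S)=1$ throughout an open interval $I_0$. Restrict the system to the heads reachable from those of $S$. By Lemma 19, they all have $d_h=0$ for $x\in I_0$.

Let $\Omega$ be the polytope $\{u\ge0:d(u)=0\}$. Every fixed point in $\Omega$ dominates $\mu$. So for $x\in I_0$, the vector $\mu$ is the only fixed point in $\Omega$ (cf. [15]).

Let $Z$ be the real Zariski closure of the graph of $\mu$ over $I_0$. It is an algebraic curve on which
$$u=F(u),\qquad d(u)=0,\qquad\det(\mathrm{Id}-F'(u))=0.$$
Fix $x_1\in I_0$. The compact set $Z\cap([0,x_1]\times\Omega)$ is a finite graph. We examine its points.

- There is exactly one point with $x=x_1$, and it has degree one.
- At a point with $0<x<x_1$ we have $u\ge\mu>0$. The graph coincides with $Z$ near this point, so its degree is even.
- There is no point with $x=0$.

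To see the last item, note that all runs terminate at $x=0$. So the only fixed point in $\Omega$ is the vector $\mu$ of exit probabilities at $x=0$. By König's lemma, runs from each head then have a maximal length. This length strictly decreases along the nonzero entries of $F'(\mu)$. So $F'(\mu)$ is nilpotent and the determinant equals 1.

We have found a finite graph with exactly one vertex of odd degree, which is impossible. ∎

*Proof of Proposition 11.* An infinite run of $\mathcal P^a$ at $x=0$ would extend a consistent history by plays of $a$ that all lead to $q_1$. Such a run is losing, so none exists. By Lemma 20, terminating runs of $\mathcal P^a$ have finite mean length for all but finitely many parameters. The same holds for $\mathcal P^b$. Choose a rational $x_0\in I$ that is exceptional for neither.

Let $x=x_0$. We show that if steps not labelled $a$ occur infinitely often, they almost surely have positive frequency.

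Cut the run into *pieces*. A piece ends with the first step that is not labelled $a$, or that takes the stack below its height at the start of the piece. It is *marked* if its last step is not labelled $a$. On the runs considered, all pieces are finite.

Each finite piece is an initial part of a terminating run of $\mathcal P^a$. For each initial head, the marked pieces are therefore i.i.d. with finite mean length, and so are the finite unmarked ones.

By the strong law, the first $j$ marked pieces have total length $O(j)$, so they raise the stack by $O(j)$. Each unmarked piece lowers the stack by one. Hence only $O(j)$ unmarked pieces precede the $j$-th marked one, and their total length is $O(j)$ as well. So the $j$-th step not labelled $a$ occurs by time $O(j)$.

For small rational $\xi>0$, the learner is thus optimal at $(x_0,x_0-\xi)$ with probability at most $\chi_a(x_0,x_0-\xi)$. Symmetrically, it is optimal at $(x_0-\xi,x_0)$ with probability at most $\chi_b(x_0-\xi,x_0)$. By Lemma 14, the sum of these bounds tends to $(\chi_a+\chi_b)(x_0,x_0)\le1$ as $\xi\to0$. ∎

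**Remark 21 (Polynomial waste is unavoidable).** Take any stack learner on $\mathcal B$ and any $\eta>0$. By Lemma 14, there is an instance in which it plays suboptimal actions infinitely often with probability at least $1/2-\eta$.

In every probabilistic pushdown system, the length of terminating runs has tail $O(t^{-\beta})$ for some $\beta\in(0,1]$ [5, Prop. 6 and Thm. 7]. By the Borel–Cantelli lemma, the first $j$ pieces of either kind then have total length $O(j^{3/\beta})$. The counting above places the $j$-th suboptimal step before time $O(j^{9/\beta^2})$. So almost all of these runs make $t^{\Omega(1)}$ suboptimal steps by time $t$.
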